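# Optimal Failure Prediction with Horizon-Free Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rollouts of a black-box policy are needed to learn a failure predictor that is nearly as good as the best possible one. The learner sees only the observations and the outcome of each rollout. Suppose that the set of observations on which an alarm is optimal belongs to a class of VC dimension $d$. Existing sample bounds grow as $d\log T$ for rollouts of length $T$. When the length is unbounded, empirical risk minimization can fail, and so can every learned posterior over the class. We prove that the horizon nevertheless has no statistical price: $O((d\log^2(2/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ failures and as many successes suffice, with probability $1-\delta$, to come within $\varepsilon$ of the best of *all* causal predictors. The observations may be arbitrarily dependent and the rollouts arbitrarily long. Up to logarithmic factors, the rate matches the lower bound for one-step classification, including the faster rates available when the optimal error is small. Our predictor learns *when* to consult a classifier, and does so at a number of checkpoints that is independent of the horizon. The result extends to the whole trade-off between false positives and false negatives, and to every optimal stopping problem whose loss has bounded variation.

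## I. Introduction

How many failures must we see before we can anticipate the next one as well as possible? A runtime monitor inspects every observation of a robot, and one alarm is enough to end the task. A long rollout thus offers many chances to raise a false alarm, while its outcome supplies only one label. It is natural to expect that long tasks require more data.

Farid, Snyder, Ren and Majumdar [1] formulated failure prediction as a learning problem over whole rollouts and derived PAC-Bayes certificates for the false-positive and false-negative rates of a trained predictor. They left long horizons and rare failures for future work. A certificate says how well a trained predictor performs, but not how much data is needed to find a good one. For that question, the best general bound we know for a class of VC dimension $d$ is of order $d\log T/\varepsilon^2$ [2, 3]. It gives nothing for rollouts of unbounded length, even for linear classifiers in the plane.

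**Statement of contributions.** Our main result (Theorem 3) is that optimal failure prediction at any horizon is statistically no harder than one-step classification, up to logarithmic factors that do not involve the horizon. Let $C^*$ be the smallest weighted sum of the two error rates over all causal predictors. If the class contains an optimal alarm region, then from $2n$ successes and $2n$ failures we learn a predictor with cost
$$
C^*+O\big(\sqrt{C^*\xi}+\xi\big),\qquad \xi=\frac{d\ln^2(6n/d)+\ln(1/\delta)}{n}.
$$
Neither the horizon nor the probability of failure appears. We need no model of the dynamics, the failure probability or the value function, and we allow the class to be misspecified. We deduce guarantees for the whole trade-off curve and for other stopping problems (Corollaries 1 and 2). Lower bounds (Theorem 4) show that the rate is nearly optimal, that a learner must in general leave the class, and that it is not enough for the class to contain a perfect predictor. Our results concern sample complexity; the learner is not computationally efficient.

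## II. Related Work

**Failure Prediction.** Besides PAC-Bayes theory [1], conformal calibration has been used to control an error rate of a given warning score [4, 5]. Recent empirical work treats early alerting as a stopping problem [6]. In contrast, we seek a finite-sample comparison with the best possible predictor.

**Learning to Stop.** The closest results are those of Goel, Dann and Brunskill [2] on policy search for optimal stopping, and of Sabato and Tishby [3] on multi-instance learning. Both bound the dimension of the induced class on trajectories by $O(d\log T)$. They compete with the best rule in the class without further assumptions, and for that goal a dependence on $T$ is unavoidable. Regression methods [7, 8] require a model of the value function. Horizon-free bounds are known for prophet problems with independent values [9]. To our knowledge, none was known when only the optimal stopping region is assumed to lie in a VC class.

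**Horizon-Free Supervised Learning.** Learners that leave the class can remove the dependence on the number of perturbations in robust learning [10], and on the sequence length in chain-of-thought learning [11–13]. There, every perturbation or step comes with a target label. We never observe the optimal decision at any step, and Sec. IV-C shows that the natural way of imputing labels gives the wrong predictor.

**Shattering and Compression.** Our proof uses several known ideas. The count of shattered sets obeys an inequality of Pajor [14] and serves as a potential in [15–17]. Enumerating the places where a learner needs correction comes from [18], and building a list on one sample and selecting on another follows [19]. We also use sample compression [20], sparsification of a vote [21], and dynamic programming for optimal stopping [22]. The new ingredients are the checkpoint schedules and a construction of them that pays separately for compression and for selection.

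## III. Problem Formulation

### A. Notation

Let $\mathcal X$ be a set of *frames*, taken to be countable to avoid measurability questions. Let $\mathcal Z$ be the set of nonempty finite sequences $z=(x_1,\dots,x_T)$ of frames. We write $|z|$ for the length of $z$, $\bar z$ for its last frame, and $x_{1:t}$ for its prefixes. A *region* is a subset of $\mathcal X$. Throughout, $\mathcal H$ is a nonempty class of regions with VC dimension at most $d$, where $d\ge1$. We write $[n]=\{1,\dots,n\}$ and $s^\pm=\max\{\pm s,0\}$.

### B. Problem Setting

**Rollouts.** Running a fixed policy in a random environment produces a sequence of frames and an outcome. A frame may be an image, a window of images, or the whole sensor history. A successful rollout is recorded to its end. A failed rollout is recorded up to its *deadline*, the last step at which an alarm is still in time. Let $\mathcal D_0$ and $\mathcal D_1$ be the laws of successful and failed rollouts. They are arbitrary unknown distributions on $\mathcal Z$, and even the expected length may be infinite. A *sample of size $n$* consists of $n$ draws from each, all independent.

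**Failure Predictor.** A predictor is any function $f:\mathcal Z\to\{0,1\}$. Its alarm time is $\tau_f(z)=\min\{t\le |z|:f(x_{1:t})=1\}$, with $\min\emptyset=\infty$. Define
$$
W_f=\{z:\tau_f(z)=\infty\},\qquad A_f=\{z:\tau_f(z)=|z|\}.
$$
These are the histories at which $f$ is still waiting and at which it first alarms. The error rates are $\mathrm{FPR}(f)=1-\mathcal D_0(W_f)$ and $\mathrm{FNR}(f)=\mathcal D_1(W_f)$. As in [1], for $\lambda\in[0,1]$ we use the class-conditional cost
$$
C_\lambda(f)=\lambda\,\mathrm{FPR}(f)+(1-\lambda)\,\mathrm{FNR}(f)=\lambda-\mu(W_f),\tag{1}
$$
where $\mu=\lambda\mathcal D_0-(1-\lambda)\mathcal D_1$. Let $C^*_\lambda$ be the infimum of $C_\lambda$ over all predictors. The *first-hit rule* of a region $h$ is $f_h(z)=\mathbf 1[\bar z\in h]$.

**Optimal Alarm Region.** The gain from waiting rather than alarming at a history $u\in\mathcal Z$ is
$$
Q(u)=\sup_{f:\,u\in W_f}\ \mu(\{z\in W_f: z\text{ begins with }u\}).
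$$
We call $h$ a *Bayes region* for $\lambda$ if $Q(u)\le0$ whenever $\bar u\in h$ and $Q(u)\ge0$ whenever $\bar u\notin h$. Such a region prescribes an optimal decision after every history. One exists if frames are whole histories. One also exists if the frames and the outcome form a homogeneous Markov chain, since $Q(u)$ is then the probability of reaching $u$ times a function of $\bar u$.

To allow misspecification, define the *approximation error*
$$
a_\lambda(h)=\sup_f\sum_{u\in A_f:\ \bar u\in h}Q(u)^+\;+\sum_{u:\ \bar u\notin h}Q(u)^-,\qquad a_\lambda(\mathcal H)=\inf_{h\in\mathcal H}a_\lambda(h).\tag{2}
$$
The first term is the most that can be lost by alarming inside $h$. The second bounds the loss from waiting outside $h$. Both vanish for a Bayes region. For one-step rollouts, $a_\lambda(h)$ is exactly the usual excess risk of $h$.

**Goal.** We seek a predictor with cost close to $C^*_\lambda+a_\lambda(\mathcal H)$, together with certificates for its two error rates, from a sample whose size does not depend on the length of the rollouts.

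## IV. Failure Prediction with Horizon-Free Error Bounds

We first recall the tools we need from supervised learning. We then show that a predictor can be nearly optimal while agreeing with a Bayes region in only two weak senses, and that both can be arranged at any horizon.

### A. VC Theory for Supervised Learning

By Sauer's lemma [23], $\mathcal H$ labels any $m\ge d$ frames in at most $\sum_{i\le d}\binom mi\le(em/d)^d$ ways. We also use the relative deviation inequalities of Vapnik and Chervonenkis, in the following form.

**Theorem 1** (Relative Deviation Bound [24, Theorem 5.1]). *Suppose a class of events induces at most $\Pi$ patterns on any $2n$ points. Let $\hat P$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, every event $E$ in the class satisfies*
$$
\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le2\sqrt{\ln(8\Pi/\delta)/n}.
$$

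### B. Bound on Excess Cost

For a predictor $f$ and a region $h$, define
$$
\begin{aligned}
e_0(f,h)&=\mathcal D_0\{z:\ \tau_f<\infty\text{ and }x_t\notin h\text{ for all }\tau_f\le t\le|z|\},\\
e_1(f,h)&=\mathcal D_1\{z:\ \tau_f=\infty\text{ and }\bar z\in h\}.
\end{aligned}
$$
The first counts a false alarm only if the rollout avoids $h$ from that step on. The second counts a missed failure only if its deadline frame is in $h$.

**Lemma 1.** *For all $f$, $h$ and $\lambda$,*
$$
C_\lambda(f)\le C^*_\lambda+a_\lambda(h)+\lambda e_0(f,h)+(1-\lambda)e_1(f,h).
$$

*Proof.* A predictor can be optimized separately on the extensions of each history $ux$. Hence
$$
Q(u)=\mu(\{u\})+\sum_{x\in\mathcal X}Q(ux)^+,\qquad \lambda-C^*_\lambda=\sum_{x\in\mathcal X}Q(x)^+.\tag{3}
$$
In particular,
$$
Q(u)^-\le(1-\lambda)\,\mathcal D_1(\{u\}).\tag{4}
$$
Let $W^m$ and $A^m$ be the members of $W_f$ and $A_f$ of length $m$, and let $s_m=\sum_{u\in W^m\cup A^m}Q(u)^+$. The one-frame extensions of $W^m$ are exactly $W^{m+1}\cup A^{m+1}$. Summing (3) over $W^m$ therefore gives
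$$
s_m-s_{m+1}=\mu(W^m)+\sum_{u\in A^m}Q(u)^++\sum_{u\in W^m}Q(u)^-.
$$
Here $s_1=\lambda-C^*_\lambda$, and $s_m\le|\mu|(\{z:|z|\ge m\})\to0$. Summing over $m$ and using (1), every predictor satisfies
$$
C_\lambda(f)-C^*_\lambda=\sum_{u\in A_f}Q(u)^++\sum_{u\in W_f}Q(u)^-.\tag{5}
$$

Now let $f'$ alarm at the first $t\ge\tau_f$ with $x_t\in h$. Then $W_f\subseteq W_{f'}$, and $W_{f'}\setminus W_f$ is the event defining $e_0$. By (1), $C_\lambda(f)\le C_\lambda(f')+\lambda e_0$.

Apply (5) to $f'$. Every history in $A_{f'}$ ends in $h$. So the first sum, together with the terms of the second sum having $\bar u\notin h$, is at most $a_\lambda(h)$. If $u\in W_{f'}$ and $\bar u\in h$, then $u\in W_f$. By (4), these remaining terms total at most $(1-\lambda)e_1$. ∎

### C. Motivating Checkpoint Schedules

Two simple examples show why the obvious learners fail.

First, consider minimizing the empirical cost over halfplanes. Fix $M\ge4^{n+1}$ points on a circle. Under both outcomes, let a rollout list a uniformly random subset of them and then the center. For $\lambda=2/3$, the empty region is a Bayes region and has cost $1/3$. With probability at least $1-e^{-4}$, some point occurs in all sampled failures and in no sampled success. Every empirical minimizer then contains one of the $M$ points, and has true cost at least $1/2$.

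Second, consider labeling all frames of successes as negative and all deadline frames as positive, so that robust learning [10] applies. Take $\lambda=1/2$ and frames $\mathsf a,\mathsf b,\mathsf c$. Let $\mathcal D_0$ be uniform on $(\mathsf a,\mathsf b)$ and $(\mathsf c)$. Let $\mathcal D_1$ give masses $0.4,0.4,0.2$ to $(\mathsf a),(\mathsf a,\mathsf b),(\mathsf c)$. Then $\{\mathsf a\}$ is a Bayes region, with cost $0.35$. The imputed labels charge it $0.55$, because it is silent at the deadline of some failures that it has already caught. In the class $\{\emptyset,\{\mathsf a\}\}$ they select $\emptyset$, with cost $0.5$.

We therefore keep the true cost and restrict the times at which a region may be consulted. A *schedule* of length $K$ is a sequence $g=(g_1,\dots,g_K)$ of regions, not necessarily in $\mathcal H$. Its *checkpoints* on a rollout are given by $\sigma_0=0$ and
$$
\sigma_j=\min\{t:\ \sigma_{j-1}<t\le|z|,\ x_t\in g_j\},\qquad j\in[K].
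$$
For $J\in[K]$, the predictor $f_{g,h,J}$ alarms at a checkpoint $\sigma_j$ with $1\le j<J$ if its frame is in $h$, and alarms unconditionally at $\sigma_J$. This rule is causal.

Let $B_j(z)=\{x_t:\sigma_{j-1}<t\le|z|\}$. This set depends on the schedule only through $g_1,\dots,g_{j-1}$. We say that $g$ *serves* $h$:

- on a success $z$, if for every $j\in[K]$, $B_j(z)\cap h=\emptyset$ implies $B_j(z)\cap g_j=\emptyset$;
- on a failure $z$, if $\bar z\in h$ implies $\bar z\in g_j$ for every $j\in[K]$.

Let $\eta_y(g,h)$ be the $\mathcal D_y$-probability that $g$ does not serve $h$.

**Lemma 2.** *For every schedule $g$ of length $K$, region $h$ and weight $\lambda$, there is $J\in[K]$ with*
$$
C_\lambda(f_{g,h,J})\le\Big(1+\frac1K\Big)\big(C^*_\lambda+a_\lambda(h)\big)+\max_y\eta_y(g,h).
$$

*Proof.* Take a served failure with $\bar z\in h$. Since $\bar z$ lies in every $g_j$, the inequality $\sigma_{j-1}<|z|$ implies $\sigma_j\le|z|$. Thus either $\sigma_J$ is finite or an earlier checkpoint equals $|z|$. In both cases $f_{g,h,J}$ alarms. So $e_1\le\eta_1$ for every $J$.

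Next take a served success on which the event defining $e_0(f_{g,h,J},h)$ occurs. The alarm frame is outside $h$, so the alarm is at $\sigma_J$. All later frames are also outside $h$. If $J<K$, serving then forces $\sigma_{J+1}=\infty$. Hence $\sigma_J$ is the last finite checkpoint, and the event occurs on this rollout for only one value of $J$. Moreover $\sigma_1<\infty$, so serving implies that the rollout meets $h$.

Averaging over $J$, some $J$ has $e_0\le\eta_0+\mathrm{FPR}(f_h)/K$. Since $e_0(f_h,h)=e_1(f_h,h)=0$, Lemma 1 gives $\lambda\,\mathrm{FPR}(f_h)\le C^*_\lambda+a_\lambda(h)$. Applying Lemma 1 to $f_{g,h,J}$ finishes the proof. ∎

### D. Bound on Class-Conditional Cost

It remains to find a schedule that serves a region we do not know. Fix $n\ge d$ and $\delta\in(0,1)$, and put
$$
\kappa=\ln(6n/d),\qquad \xi=\frac{d\kappa^2+\ln(1/\delta)}n.
$$

**Theorem 2** (Short List of Schedules). *Let $K$ be a positive integer with $Kd\kappa^2\le n/50$. From a sample of size $n$, Algorithm 1 builds a nonempty list $\mathcal L_K$ of at most $e^{6d\kappa^2}$ schedules of length $K$. For each fixed $h\in\mathcal H$, with probability at least $1-\delta$, some $g\in\mathcal L_K$ satisfies*
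$$
\max_y\eta_y(g,h)\le\frac{52Kd\kappa^2+2\ln(2/\delta)}n.
$$

*Proof.* See Appendix A. In outline, $O(d\kappa)$ facts about $h$ suffice to build a schedule that serves it on almost all of the sample, and the list tries all such sets of facts. The schedule generalizes because it can be rebuilt from $O(Kd\kappa)$ sampled rollouts without naming any time step. ∎

Now take independent samples $S$ and $S'$ of size $n$. Build the lists on $S$, and let
$$
\mathcal F=\big\{f_{g,h,J}:\ 1\le J\le K\le\lceil\xi^{-1/2}\rceil,\ g\in\mathcal L_K,\ h\in\mathcal H\big\}.
$$
Hats denote empirical rates and costs on $S'$. Let $\hat f_\lambda$ minimize $\hat C_\lambda$ over $\mathcal F$.

**Theorem 3** (Horizon-Free Optimality Bound). *Suppose $\xi\le10^{-4}$. For any $\mathcal D_0$ and $\mathcal D_1$, with probability at least $1-\delta$, both of the following hold.*

*(i) Every $f\in\mathcal F$ satisfies $\big|\mathrm{FPR}(f)^{1/2}-\widehat{\mathrm{FPR}}(f)^{1/2}\big|\le6\sqrt\xi$, and likewise for $\mathrm{FNR}$.*

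*(ii) For every $\lambda\in[0,1]$,*
$$
\sqrt{C_\lambda(\hat f_\lambda)}\le\sqrt{C^*_\lambda+a_\lambda(\mathcal H)}+41\sqrt\xi.
$$

*Proof.* The hypothesis implies $n/d\ge10^4$, so $\kappa>11$. Every $K$ used in $\mathcal F$ has $Kd\kappa^2\le2n\sqrt\xi\le n/50$. Thus Theorem 2 applies, and $K\le n/d\le e^\kappa$.

*Certificates.* Condition on $S$ and fix $2n$ rollouts. Given $K$, $g$ and $J$, the alarms of $f_{g,h,J}$ on them are determined by the labels that $h$ gives to at most $2nK$ frames. There are at most $(2enK/d)^d\le e^{2d\kappa}$ such labelings. So $\mathcal F$ induces at most $e^{2\kappa+6d\kappa^2+2d\kappa}\le e^{7d\kappa^2}$ patterns. Apply Theorem 1 to each outcome with confidence parameter $\delta/4$. The deviation is at most $2\sqrt{8\xi}\le6\sqrt\xi$, so (i) holds with probability at least $1-\delta/2$. By the triangle inequality in $\mathbb R^2$, (i) implies
$$
\Big|\sqrt{C_\lambda(f)}-\sqrt{\hat C_\lambda(f)}\Big|\le6\sqrt\xi\qquad\text{for all }f\in\mathcal F\text{ and all }\lambda.\tag{6}
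$$

*Optimality.* Split $[0,1]$ into $n$ intervals of length $1/n$. For the $i$th interval, choose $\lambda_i$ in it and $h_i\in\mathcal H$ such that $L_i=C^*_{\lambda_i}+a_{\lambda_i}(h_i)$ is within $1/n$ of the infimum over such pairs. These choices do not depend on the data.

If $L_i\le1$, apply Theorem 2 to $h_i$, with $K=\max\{1,\lceil\sqrt{L_i/\xi}\rceil\}$ and confidence parameter $\delta/(2n)$. Since $\ln(4n)\le\kappa+\ln d\le d\kappa^2$, its bound is at most $54K\xi$. Lemma 2 then gives $f_i\in\mathcal F$ with
$$
C_{\lambda_i}(f_i)\le L_i+L_i/K+54K\xi\le L_i+55\sqrt{L_i\xi}+54\xi.
$$
If $L_i>1$, any $f_i\in\mathcal F$ meets the final bound. With probability at least $1-\delta/2$, all $n$ predictors $f_i$ exist.

Let $\lambda$ lie in the $i$th interval. The cost is $1$-Lipschitz in $\lambda$, and $1/n\le\xi$. Hence
$$
\sqrt{C_\lambda(f_i)}\le\sqrt{L_i}+28\sqrt\xi\le\sqrt{C^*_\lambda+a_\lambda(\mathcal H)}+29\sqrt\xi.
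$$
Since $\hat C_\lambda(\hat f_\lambda)\le\hat C_\lambda(f_i)$, two applications of (6) give (ii). ∎

**Remark.** If $\mathcal H$ contains a Bayes region, then excess cost $\varepsilon\in(0,1)$ is reached with
$$
n=O\Big(\frac{C^*_\lambda+\varepsilon}{\varepsilon^2}\Big(d\ln^2\frac2\varepsilon+\ln\frac1\delta\Big)\Big).
$$
This rate relies on the list size in Theorem 2 having no factor of $K$ in its exponent. Such a factor would turn the worst-case $\varepsilon^{-2}$ into $\varepsilon^{-3}$.

**Comparison to PAC-Bayes Certificates.** The procedure of [1] also uses two samples, one to train a prior and one to select and certify a posterior. Its bounds do not mention the horizon, but they do not ensure that a good posterior can be found. Theorem 4(b) shows that at long horizons no method of choosing a posterior over $\mathcal H$ can ensure this. We instead use the first sample to change the class of predictors.

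### E. Algorithmic Implementation

Let $z_1,\dots,z_n$ be the sampled successes, and let $v_1,\dots,v_n$ be the deadline frames of the sampled failures. For $V\subseteq\mathcal H$ and $B\subseteq\mathcal X$, define
$$
\begin{aligned}
V[B]&=\{h\in V:\ h\cap B=\emptyset\},\\
\Sigma(V)&=\{I\subseteq[n]:\ V\text{ realizes all }2^{|I|}\text{ labelings of }(v_i)_{i\in I}\}.
\end{aligned}
$$
Members of $\Sigma(V)$ have size at most $d$, and $\emptyset\in\Sigma(V)$ exactly when $V\ne\emptyset$. Put $k=\lfloor3d\kappa\rfloor$ and $R=\lceil18\kappa\rceil$. An *advice set* is a subset of $[K]\times\{0,1\}\times[n]$ of size at most $k$.

**Algorithm 1 (Schedule Construction).** For each advice set $\Lambda$, set $V_0=\mathcal H$ and perform the following steps for $j=1,\dots,K$.

1. Let $V_j$ consist of the regions $h\in V_{j-1}$ that satisfy all triples of $\Lambda$ with first coordinate $j$. The triple $(j,0,i)$ requires $h\cap B_j(z_i)=\emptyset$. The triple $(j,1,i)$ requires $v_i\in h$. If $V_j=\emptyset$, discard $\Lambda$.
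2. Form the $2n$ subfamilies $F_{0,i}=\Sigma(V_j[B_j(z_i)])$ and $F_{1,i}=\Sigma(V_j[\{v_i\}])$ of $\Sigma(V_j)$. Call a tuple in $\Sigma(V_j)^R$ *accurate* at $(y,i)$ if the fraction of its entries in $F_{y,i}$ differs from $|F_{y,i}|/|\Sigma(V_j)|$ by less than $1/6$. Let $(I_{j,1},\dots,I_{j,R})$ be the first tuple, in a fixed order, that is accurate at all but at most $d$ pairs.
3. Set
$$
g_j=\big\{x\in\mathcal X:\ \#\{r\in[R]:I_{j,r}\in\Sigma(V_j[\{x\}])\}<R/2\big\}.\tag{7}
$$

Add each completed schedule to $\mathcal L_K$.

In words, a frame triggers a checkpoint when excluding it from the region would destroy most of the shattered sets of deadline frames.

## V. Consequences and Lower Bounds

### A. Trading Off False Positives and False Negatives

Let $\phi(\alpha)$ be the infimum of the FPR over all randomized predictors whose FNR is at most $\alpha$.

**Corollary 1.** *Suppose $\mathcal H$ contains a Bayes region for every $\lambda$, and let $\varepsilon=100\sqrt\xi$. On the event of Theorem 3, the following holds for all $\alpha\ge3\varepsilon$. A mixture over $\mathcal F$ that minimizes $\widehat{\mathrm{FPR}}$ subject to $\widehat{\mathrm{FNR}}\le\alpha-\varepsilon$ exists, and it satisfies*
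$$
\mathrm{FNR}\le\alpha,\qquad \mathrm{FPR}\le\phi(\alpha-3\varepsilon)+3\varepsilon.
$$

*Proof.* By Theorem 3, empirical and true rates differ by at most $\varepsilon$, and $C_\lambda(\hat f_\lambda)\le C^*_\lambda+\varepsilon$. Let $f^\circ$ be any randomized predictor with FNR at most $\alpha-3\varepsilon$; alarming immediately is one. Then $\hat C_\lambda(\hat f_\lambda)\le C_\lambda(f^\circ)+2\varepsilon$ for every $\lambda$. There are finitely many pairs of empirical rates. By the minimax theorem, some mixture has each empirical rate at most $2\varepsilon$ above the corresponding true rate of $f^\circ$. This mixture is feasible. Passing from empirical to true rates for the minimizer gives the claim. ∎

### B. Optimal Stopping with Bounded Variation

In a general stopping problem, an episode consists of frames $x_1,\dots,x_T$ and losses $\ell_1,\dots,\ell_{T+1}\in[0,1]$. Their joint law, including that of $T$, is arbitrary. A predictor sees only the frames and pays $\ell_{\min\{\tau_f,T+1\}}$. Training episodes reveal all losses. A region is *optimal* if, after every history of positive probability, stopping is optimal when the last frame is in the region and continuing is optimal otherwise.

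**Corollary 2.** *Suppose $\sum_{t\le T}|\ell_{t+1}-\ell_t|\le\Gamma$ almost surely for a known $\Gamma>0$, that $\mathcal H$ contains an optimal region, and that $\xi\le10^{-4}$. From $4n$ episodes one can learn, with probability at least $1-\delta$, a rule whose expected loss is within $200\,\Gamma\sqrt\xi$ of the optimum.*

*Proof.* Add two frames $\bot_0$ and $\bot_1$, and put $\bot_1$ in every region of $\mathcal H$. This preserves the VC dimension. To turn an episode into a success, output $x_{1:t}$ with probability $(\ell_t-\ell_{t+1})^+/\Gamma$ for each $t\le T$, and output $(\bot_0)$ with the remaining probability. To turn it into a failure, use $(\ell_t-\ell_{t+1})^-/\Gamma$ and $(\bot_1)$.

For $\lambda=1/2$ and an original history $u$ of length $t$,
$$
2\Gamma\mu(\{u\})=\mathbb E\big[\mathbf 1[T\ge t,\ x_{1:t}=u]\,(\ell_t-\ell_{t+1})\big].
$$
By telescoping, the expected loss of $f$ is $\mathbb E\ell_1-2\Gamma\mu(W_f\cap\mathcal Z)$, where $\mathcal Z$ denotes the original histories. In the same way, $2\Gamma Q(u)$ is the probability of reaching $u$ times the best conditional gain from continuing there. Also $Q(\bot_0)\ge0\ge Q(\bot_1)$, and $Q=0$ on all other new histories. So an optimal region becomes a Bayes region.

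Decisions on the new histories can only add to the excess cost. The excess loss is therefore at most $2\Gamma$ times the excess cost, which is at most $100\sqrt\xi$ by Theorem 3. ∎

**Remark.** The value $\Gamma=2$ covers failure costs that grow as the deadline approaches, and the best-choice problem with dependent values. It also covers Bayesian detection of a change at time $\theta$ with loss $\mathbf 1[t<\theta]+\min\{1,c(t-\theta)^+\}$.

### C. Lower Bounds

Take $\lambda=1/2$. Learners may be randomized. They receive a sample of size $n$, or $n$ episodes in part (d).

**Theorem 4** (Limits of Horizon-Free Learning).

*(a) Suppose $\mathcal H$ shatters $d\ge4$ frames and $d/n\le L\le1/2$. Every learner has expected excess cost at least $\frac1{62}\sqrt{Ld/n}$ on some one-step instance with $C^*_{1/2}\le L$ and a Bayes region in $\mathcal H$. This holds even if $\mathcal D_0$ is known.*

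*Each of the following holds for some class of VC dimension one, with sequences of length at most $4^{n+1}+1$.*

*(b) Every learner that outputs a distribution over $\{f_h:h\in\mathcal H\}$ has expected cost at least $1/8$ on some instance with $C^*_{1/2}=0$ and a Bayes region in $\mathcal H$.*

*(c) Every learner has expected cost at least $1/4$ on some instance where $C_{1/2}(f_h)=0$ for some $h\in\mathcal H$.*

*(d) Every learner has expected excess loss at least $1/4$ on some stopping problem with losses in $\{0,1\}$ and an optimal region in $\mathcal H$.*

*Proof.* See Appendix B. Part (a) is the classical argument for classification, and (c) is a form of the multi-instance lower bound [3]. ∎

**Remark.** By Theorem 3 and part (a), optimal failure prediction with a Bayes region in $\mathcal H$ is learnable uniformly over all horizons if and only if $\mathcal H$ has finite VC dimension. Part (a) also shows that, in the worst case, extra successes cannot replace failures. If failures have small probability $p$, collecting the required $2n$ of them takes $2n/p$ rollouts on average, and rarity has no further cost. Parts (b)–(d) show that we cannot in general stay within the class, assume only that it contains a perfect predictor, or drop the bound on variation.

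## VI. Conclusion

We have shown that a nearly optimal failure predictor can be learned and certified at essentially the rate of one-step classification, however long the rollouts are. It suffices that the optimal alarm region lies in a VC class.

**Future work.** Algorithm 1 enumerates exponentially many advice sets, and a practical way to train schedules remains to be found. We also do not know whether the factor $\ln^2(2/\varepsilon)$ can be removed, or what the optimal dependence on $\Gamma$ is in Corollary 2.

## Appendix A: Schedule List Proof

*Proof of Theorem 2.* The hypothesis gives $\kappa\ge5$, $K\le e^\kappa$, $d\le k\le n$ and $R+1\le20\kappa$. A set of at most $2n$ elements has at most $(2en/d)^d\le e^{d\kappa}$ subsets of size at most $d$. In particular, $|\Sigma(\mathcal H)|\le e^{d\kappa}$.

**Step 1: The list is well defined and short.** Draw $R$ members of $\Sigma(V_j)$ independently and uniformly. By Hoeffding's inequality, the tuple is inaccurate at a given pair with probability at most $2e^{-R/18}\le d/(3n)$. The expected number of inaccurate pairs is less than $d$, so the tuple required by Algorithm 1 exists. The empty advice set is never discarded. The number of advice sets is at most
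$$
(2eKn/k)^k\le e^{2\kappa k}\le e^{6d\kappa^2}.
$$

**Step 2: Pajor's inequality.** Fix $V\subseteq\mathcal H$ and $i\in[n]$. Let $V^0=V[\{v_i\}]$ and $V^1=V\setminus V^0$. Every member of $\Sigma(V^0)\cup\Sigma(V^1)$ lies in $\Sigma(V)$ and omits $i$. If $I$ lies in both families, then $I\cup\{i\}\in\Sigma(V)$. Therefore
$$
|\Sigma(V^0)|+|\Sigma(V^1)|\le|\Sigma(V)|.\tag{8}
$$

**Step 3: Choosing the advice.** Fix $h\in\mathcal H$. We build $\Lambda$ round by round. This is possible because $g_1,\dots,g_{j-1}$, and hence the sets $B_j(z_i)$, depend only on the sample and the triples from earlier rounds.

In round $j$, start from $V=V_{j-1}$. Look for a triple $(j,y,i)$ that $h$ satisfies and whose imposition would reduce $|\Sigma(V)|$ below $2/3$ of its current value. Add it to $\Lambda$, impose it on $V$, and repeat until there is none. The resulting class is $V_j$.

The class always contains $h$, so $|\Sigma(V)|\ge1$ throughout. The number of triples added *over all $K$ rounds together* is thus at most $d\kappa/\ln(3/2)\le3d\kappa$. So $\Lambda$ is an advice set and is not discarded. Let $g\in\mathcal L_K$ be its schedule.

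**Step 4: The schedule serves $h$ on almost all of the sample.** Fix a round $j$, and let $E_j$ be the set of at most $d$ pairs at which its tuple is inaccurate.

Suppose $(0,i)\notin E_j$ and $h\cap B_j(z_i)=\emptyset$. Since the search in round $j$ has ended, $|F_{0,i}|\ge\frac23|\Sigma(V_j)|$. More than half of the sets $I_{j,r}$ therefore lie in $F_{0,i}$. For every $x\in B_j(z_i)$ we have $F_{0,i}\subseteq\Sigma(V_j[\{x\}])$, so $x\notin g_j$ by (7). This one inclusion handles all frames of $B_j(z_i)$, whatever their number.

Suppose instead that $(1,i)\notin E_j$ and $v_i\in h$. Imposing $(j,1,i)$ on $V_j$ would retain at least $2/3$ of $\Sigma(V_j)$. By (8), $|F_{1,i}|\le\frac13|\Sigma(V_j)|$. Fewer than half of the sets $I_{j,r}$ lie in $F_{1,i}$, so $v_i\in g_j$.

Hence $g$ serves $h$ on every sampled rollout whose index $(y,i)$ is outside $\bigcup_jE_j$.

**Step 5: Generalization.** A *description* consists of an advice set $\Lambda$, subsets $I_{j,r}\subseteq[n]$ of size at most $d$, and subsets $E_j\subseteq\{0,1\}\times[n]$ of size at most $d$, for $j\in[K]$ and $r\in[R]$. The set of descriptions does not depend on the sample. Its size $N$ satisfies
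$$
\ln N\le6d\kappa^2+K(R+1)d\kappa\le26Kd\kappa^2.
$$
A description *names* the rollouts indexed in $\Lambda$ and in the sets $E_j$, and the failures indexed in the sets $I_{j,r}$. Their number is at most $k+K(R+1)d\le23Kd\kappa\le n/2$.

Any description defines a schedule: run steps 1 and 3 of Algorithm 1 with the given sets $I_{j,r}$, without discarding. This schedule depends only on the named rollouts. Indeed, $V_j$ is determined by $V_{j-1}$, by $g_1,\dots,g_{j-1}$, and by the rollouts indexed in $\Lambda$. Given $V_j$, the test in (7) involves only the frames $v_i$ with $i\in I_{j,r}$.

Put $\eta=\frac2n\ln(2N/\delta)$. Fix a description and an outcome $y$, and condition on the named rollouts. The schedule is now fixed, and at least $n/2$ unnamed rollouts remain independent draws from $\mathcal D_y$. If the schedule has $\eta_y>\eta$, it serves $h$ on all of them with probability at most $e^{-\eta n/2}=\delta/(2N)$.

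By a union bound, with probability at least $1-\delta$, every description whose schedule serves $h$ on all unnamed rollouts has $\max_y\eta_y\le\eta$. Steps 3 and 4 provide such a description for a schedule in $\mathcal L_K$. The bound on $\ln N$ completes the proof. ∎

## Appendix B: Lower Bound Calculations

**Part (a).** Let $m=\lfloor(d-2)/2\rfloor\ge d/5$. Choose shattered frames $o_0$, $o_1$ and $w_{i,\pm}$ for $i\in[m]$. Put $\gamma=\sqrt{m/(12Ln)}\le1/2$, and draw $s\in\{-1,1\}^m$ uniformly. Set
$$
\mathcal D_y(o_y)=1-2L,\qquad \mathcal D_0(w_{i,\pm})=\frac Lm,\qquad \mathcal D_1(w_{i,\pm})=\frac Lm(1\pm s_i\gamma).
$$
Alarming only at $o_1$ costs $L$, and $\mathcal H$ contains a Bayes region by shattering. A wrong decision at $w_{i,+}$ adds $\gamma L/(2m)$ to the cost.

Flipping $s_i$ changes the law of the sample by a Kullback–Leibler divergence of
$$
\frac{2nL\gamma}m\ln\frac{1+\gamma}{1-\gamma}\le\frac{6nL\gamma^2}m=\frac12.
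$$
By Pinsker's inequality the total variation distance is at most $1/2$, so each decision is wrong with probability at least $1/4$. The expected excess cost is at least $\gamma L/8\ge\frac1{62}\sqrt{Ld/n}$. The law $\mathcal D_0$ does not depend on $s$.

**Common setup for (b)–(d).** Let $M=4^{n+1}$ and draw a hidden index $j^*\in[M]$ uniformly. In each construction, let $G\subseteq[M]$ be the set of indices consistent with the sample. All of them have the same likelihood, so $j^*$ is uniform on $G$ given the sample. Given $j^*$, each other index lies in $G$ independently with probability $q\in\{2^{-n},4^{-n}\}$. Hence
$$
\mathbb E\frac1{|G|}=\frac{1-(1-q)^M}{Mq}\le\frac14.\tag{9}
$$
For uniform $b\in\{0,1\}^M$, form the rollout that lists the indices $j$ with $b_j=1$ in increasing order and ends with the frame $0$. Let $U_j^y$ be its law given $b_j=y$.

**Part (b).** Add a frame $\star$ and take $\mathcal H=\{\{j,\star\}:j\in[M]\}$. Let $\mathcal D_0=U^0_{j^*}$, and let $\mathcal D_1$ be concentrated on the rollout $(\star)$. Then $Q$ is negative only at $(\star)$, and vanishes at all other histories ending in $j^*$ or $\star$. So $\{j^*,\star\}$ is a Bayes region, and it has cost zero. Every other region in $\mathcal H$ has cost $1/4$. By (9), the learner's expected cost is at least $3/16$.

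**Part (c).** Take $\mathcal H=\{\{j\}:j\in[M]\}$ and $\mathcal D_y=U^y_{j^*}$. The first-hit rule of $\{j^*\}$ has cost zero. Given the sample, a fresh rollout with outcome $y$ has law $|G|^{-1}\sum_{j\in G}U^y_j$. The total variation distance between these two laws is
$$
\mathbb E_b\Big|\frac1{|G|}\sum_{j\in G}(2b_j-1)\Big|\le|G|^{-1/2}.
$$
By (9) and Jensen's inequality, the expected cost is at least $\frac12(1-\mathbb E|G|^{-1/2})\ge\frac14$.

**Part (d).** Use the same class as in (c), with $T=M$ and $x_t=t$. Let $\ell_{j^*}=0$, and let all other losses be independent fair bits. The region $\{j^*\}$ is optimal and has loss zero. The frames are deterministic, so a predictor simply chooses a time, and every time other than $j^*$ has expected loss $1/2$. By (9), the expected excess loss is at least $3/8$.

In each part, a bound on the average over instances implies the same bound for some instance. ∎
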